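\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{{\sc Theorem}}[section]
\numberwithin{equation}{section}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\begin{document}
\title{\bf Edgeworth expansions for estimators of the conditional density function with right-censored and dependent data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
{\bf Abstract}\quad Xiong and Ou (2019) proved that the local constant and local linear estimators of a conditional density are asymptotically normal for right-censored data with mixing coefficients $\alpha(k)=O(k^{-\lambda})$, $\lambda>3$. We determine the next term of their distributions. For every $\lambda>2$ we prove a one-term Edgeworth expansion in the uniform metric, with an explicit remainder due to dependence, and we show that the order of this remainder cannot be improved. No Markov structure, conditional Cram\'er condition or joint density of more than two observations is assumed. With bandwidths $h_n$ and $b_n$, the worst-case error of the expansion is $o((nh_nb_n)^{-1/2})$ if and only if $\lambda>4$ or $n(h_nb_n)^{3-4/\lambda}\to0$. We also obtain the optimal Berry--Esseen rate for $\lambda\ge4$ and, under undersmoothing, second-order accurate confidence limits.
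\\
{\bf Keywords}\quad conditional density function; right-censored data; $\alpha$-mixing; Edgeworth expansion; Berry--Esseen bound
\\
{\bf Mathematics Subject Classification}\quad 62G07; 62N02; 62E20.

\section{Introduction}

A conditional density describes how the whole distribution of a survival time changes with a covariate. Its kernel estimators rest on the uncensored observations in a small two-dimensional window, and there may be few of these even in a large sample. The estimators are then skewed, so it matters how far their distributions are from the normal limit.

For right-censored data, local linear estimators were studied by Spierdijk (2008) under $\rho$-mixing and by Kim et al.\ (2010) under independence. Liang and Peng (2010) obtained asymptotic normality and a Berry--Esseen type bound for a single-smoothing estimator under $\alpha$-mixing. The closest work is Xiong and Ou (2019). They proved asymptotic normality of the double-smoothing local constant and local linear estimators, assuming bounded joint densities of pairs of observations, $\alpha(k)=O(k^{-\lambda})$ with $\lambda>3$, and a blocking condition that ties $\alpha$ to the bandwidths. Their theorems give no rate.

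More is known for the ordinary kernel density estimator. It is asymptotically normal for $\lambda>2$ (Bosq et al.\ (1999), El Machkouri (2011)). Kuffner et al.\ (2019) studied the error of its normal approximation under strong mixing, with conditions on joint densities of all orders. Hall (1991) gave Edgeworth expansions for independent data. For dependent sums, the expansions of G\"otze and Hipp (1983) and Lahiri (1996) require an approximate Markov property and a conditional Cram\'er condition in addition to mixing. These control the characteristic function at high frequencies, and neither is available under the assumptions of Xiong and Ou (2019). We show that the present estimators need neither.

The paper has three results. First, Theorem \ref{th1} replaces the normal limit by an Edgeworth expansion with a remainder bound. It covers both estimators and the estimator of the derivative, holds for every $\lambda>2$, and needs no blocking condition. Second, Theorem \ref{th2} shows that the part of the remainder due to dependence has the right order. In particular, for bandwidths of the optimal order $n^{-1/6}$, the expansion is second-order accurate over the whole mixing class exactly when $\lambda>4$. Third, Theorem \ref{th3} expands the studentized estimators and removes the leading coverage error of the usual confidence limits. To our knowledge, no Edgeworth expansion was previously available for these estimators under mixing.

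The main step is the high-frequency bound. Visits to the window are rare, so a stretch of time can be long enough to separate its two sides and still be very likely to contain no visit. Expanding over a fixed number of such stretches raises a weak bound on the characteristic function to a high power.

Section 2 defines the model and the estimators. Section 3 contains the assumptions and the main results, and Section 4 treats confidence limits. The theorems are proved in Section 5 from four lemmas, which are proved in Section 6.

\section{Nonparametric estimators with dependent right-censored data}
\subsection{Dependence structure}

Let $Y$ be a survival time, $X$ a real covariate, and $C$ a censoring time independent of $(X,Y)$. The distribution functions of $Y$ and $C$ are continuous, and $H(t)=P(C>t)$. We observe $X$, $T=\min\{Y,C\}$ and $\delta=\I_{\{Y\le C\}}$. Put
\[
Q(t)=P(T\le t),\qquad Q_0(t)=P(T\le t,\delta=0),\qquad \tau_Q=\sup\{t:Q(t)<1\}.
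\]
The sequence $(X_i,Y_i,C_i)$ is strictly stationary with the marginal law of $(X,Y,C)$. If $\mathcal F_j^l$ is generated by the observations $(X_i,T_i,\delta_i)$, $j\le i\le l$, their mixing coefficient is
\[
\alpha(k)=\sup_{j\ge1}\ \sup\{|P(A\cap B)-P(A)P(B)|:A\in\mathcal F_1^j,\ B\in\mathcal F_{j+k}^\infty\}.
\]

\subsection{Estimators}

Fix $(x,y)$. We estimate $f(y|x)=f_{(X,Y)}(x,y)/f_X(x)$ and write $f^{(i,j)}=\partial^{i+j}f(y|x)/\partial x^i\partial y^j$. For kernels $K,\Lambda$ and bandwidths $h=h_n$, $b=b_n$, set
\[
v=hb,\qquad N=nhb,\qquad U_i=(X_i-x)/h,\qquad V_i=(T_i-y)/b.
\]
The Kaplan--Meier estimator of $H$ is
\[
\hat H(t)=\prod_{i:T_{(i)}\le t}\Big(\frac{n-i}{n-i+1}\Big)^{1-\delta_{(i)}},\qquad t<T_{(n)},
\]
where $T_{(i)}$ are the ordered observations, $\delta_{(i)}$ are their indicators, and ties are ordered arbitrarily.

Let $\mathbf p(u)=1$ in the local constant case and $\mathbf p(u)=(1,u)^\top$ in the local linear case. Define $\hat\beta=\mathbf S_n^{-1}\mathbf t_n$, where
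\[
\mathbf S_n=\frac1{nh}\sum_{i=1}^n\mathbf p(U_i)\mathbf p(U_i)^\top K(U_i),\qquad
\mathbf t_n=\frac1N\sum_{i=1}^n\mathbf p(U_i)K(U_i)\Lambda(V_i)\frac{\delta_i}{\hat H(T_i)}.
\]
Then $\hat\beta=\hat f_{NW}(y|x)$ in the first case and $\hat\beta=(\hat f_{LL}(y|x),h\hat f^{(1,0)}_{LL}(y|x))^\top$ in the second. These are the estimators of Xiong and Ou (2019). Terms with $\Lambda(V_i)=0$ are zero, and a statistic may be given any value where it is undefined.

\section{Assumptions and the main results}

We use the following assumptions.

\medskip\noindent
(A1) $K$ and $\Lambda$ are bounded symmetric probability densities that vanish outside $[-1,1]$.

\noindent
(A2) $f(\cdot|\cdot)$ is twice continuously differentiable near $(x,y)$, and $f(y|x)>0$.

\noindent
(A3) $f_X$ has a bounded second derivative near $x$, and $f_X(x)>0$.

\noindent
(A4) For every $k\ge1$, the vectors $(X_1,X_{1+k})$, $(X_1,X_{1+k},Y_1)$, $(X_1,X_{1+k},Y_{1+k})$ and $(X_1,X_{1+k},Y_1,Y_{1+k})$ have densities. These are at most $C_0$ when the covariate and response arguments lie in fixed small neighborhoods of $x$ and $y$, respectively.

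\noindent
(A5) $N\to\infty$ and $N(h^4+b^4)=O(1)$.

\noindent
(A6) Either one of $K,\Lambda$ is continuous on $\mathbb R$, or $b\ge N^{c}(v^{1-2/\lambda}+N^{-1})$ for some $c>0$ and all large $n$.

\begin{remark}
(A1)--(A4) are the assumptions of Xiong and Ou (2019), whose proof also uses boundedness of the kernels. Assumption (A5) replaces their blocking condition. Its second part keeps the bias within the order of the standard deviation. This is the range in which the term $o_p(h^2+b^2)$ in their theorems is guaranteed to be negligible. Assumption (A6) excludes lattice effects. Its second alternative admits uniform kernels when $h\asymp b\asymp n^{-1/6}$ and $\lambda>4$.
\end{remark}

Put $\triangle_{ij}=\int u^iK^j(u)du$, $\nabla_{ij}=\int u^i\Lambda^j(u)du$ and $\sigma^2(y|x)=f(y|x)\nabla_{02}/(H(y)f_X(x))$. We center $\hat\beta$ at $\beta_n=\bar{\mathbf S}_n^{-1}\bar{\mathbf t}_n$, where
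\[
\bar{\mathbf S}_n=E\mathbf S_n,\qquad
\bar{\mathbf t}_n=\iint\mathbf p(u)K(u)\Lambda(w)f_{(X,Y)}(x+hu,y+bw)\,du\,dw.
\]
Taylor's formula gives the usual biases. With all functions evaluated at $(x,y)$, in the two cases respectively,
\begin{align}
\beta_n&=f+\frac{h^2\triangle_{21}}2\Big[f^{(2,0)}+\frac{2f_X'}{f_X}f^{(1,0)}\Big]+\frac{b^2\nabla_{21}}2f^{(0,2)}+o(h^2+b^2),\label{bias1}\\
\beta_n&=\Big(f+\frac{h^2\triangle_{21}}2f^{(2,0)}+\frac{b^2\nabla_{21}}2f^{(0,2)},\ hf^{(1,0)}\Big)^\top+o(h^2+b^2).\label{bias2}
\end{align}

Fix a nonzero vector $\mathbf a$ of the same dimension as $\mathbf p$. With $\mathbf S=\int\mathbf p\mathbf p^\top K$, let
\[
\cK_n(u)=\mathbf a^\top\bar{\mathbf S}_n^{-1}\mathbf p(u)K(u),\qquad \cK(u)=\mathbf a^\top\mathbf S^{-1}\mathbf p(u)K(u).
\]
If $\mathbf a^\top\hat\beta$ is $\hat f_{NW}$ or $\hat f_{LL}$, then $\cK=K$. Define
\begin{align}
\zeta_i(t)&=\frac{(1-\delta_i)\I_{\{T_i\le t\}}}{1-Q(T_i)}-\int_{-\infty}^{\min\{t,T_i\}}\frac{dQ_0}{(1-Q)^2},\nonumber\\
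\xi_i&=\cK_n(U_i)\Big[\frac{\delta_i\Lambda(V_i)}{H(T_i)}-b\,\mathbf p(U_i)^\top\beta_n\Big]\nonumber\\
&\quad+v\iint\cK_n(u)\Lambda(w)\zeta_i(y+bw)f_{(X,Y)}(x+hu,y+bw)\,du\,dw.\label{xi}
\end{align}
The last term accounts for the estimation of $H$. The standardized estimator is
\[
W_n=\frac{\sqrt N\,\mathbf a^\top(\hat\beta-\beta_n)}{\sigma_n},\qquad \sigma_n^2=\frac1N\Var\Big(\sum_{i=1}^n\xi_i\Big).
\]
Finally, let $\Phi$ be the standard normal distribution function and put
\[
\kappa=\frac{\nabla_{03}\int\cK^3}{(\nabla_{02}\int\cK^2)^{3/2}\sqrt{f_{(X,Y)}(x,y)H(y)}},\qquad
\rho_n=\min\Big\{v^{1-2/\lambda},\ \frac{v^{1-4/\lambda}}{\sqrt N}\Big\},
\]
\[
G_n(z)=\Phi(z)+\frac{\kappa}{6\sqrt N}(1-z^2)\Phi'(z).
\]

Given the marginal law, $\lambda$ and $C_0$, let $\mathcal M$ be the class of stationary sequences that satisfy (A4) and $\alpha(k)\le C_0k^{-\lambda}$ for all $k\ge1$.

\begin{theorem}\label{th1}
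Let $\lambda>2$ and $y<\tau_Q$, and assume (A1)--(A5). Then, uniformly over $\mathcal M$, $\sigma_n^2\to\sigma^2(y|x)\int\cK^2$ and
\begin{equation}\label{BE}
\sup_z|P(W_n\le z)-\Phi(z)|=O(N^{-1/2}+\rho_n).
\end{equation}
If (A6) also holds, then, uniformly over $\mathcal M$,
\begin{equation}\label{EE}
\sup_z|P(W_n\le z)-G_n(z)|=O(\rho_n)+o(N^{-1/2}).
\end{equation}
In particular, the right-hand side of \eqref{EE} is $o(N^{-1/2})$ when $\lambda>4$.
\end{theorem}

\begin{theorem}\label{th2}
Let $\lambda>2$ and $y<\tau_Q$, assume (A1)--(A3) and (A5), and let $\mathbf a^\top\hat\beta$ be $\hat f_{NW}(y|x)$ or $\hat f_{LL}(y|x)$. If $C_0$ is large enough, there is $c>0$ such that
\[
\sup_{\mathcal M}\sup_z|P(W_n\le z)-G_n(z)|\ge c\rho_n-o(N^{-1/2}).
\]
Consequently, under (A6), the left-hand side is $o(N^{-1/2})$ if and only if $\lambda>4$ or $n(hb)^{3-4/\lambda}\to0$.
\end{theorem}

\begin{remark}
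We have $\rho_n\to0$ for every $\lambda>2$. Hence \eqref{bias1}, \eqref{bias2}, \eqref{BE} and the Cram\'er--Wold device give the conclusions of Theorems 3.1 and 3.2 of Xiong and Ou (2019) for all $\lambda>2$ and all bandwidths in (A5), however slowly $N$ grows. For $\lambda\ge4$ the rate in \eqref{BE} is $N^{-1/2}$. Since $\kappa>0$ when $\cK=K$, \eqref{EE} shows that this rate is exact even for independent data.
\end{remark}

\begin{remark}
If $h\asymp b\asymp n^{-1/6}$, the skewness term has order $n^{-1/3}$ and $\rho_n\asymp n^{-2/3+4/(3\lambda)}$. Dependence can therefore dominate the skewness term for $\lambda<4$ and match it at $\lambda=4$. For $\lambda>4$ it enters the expansion only through $\sigma_n$. In that case \eqref{EE} also gives a local limit theorem: for fixed $d>0$,
\[
\sqrt N\,P(z<W_n\le z+dN^{-1/2})\to d\,\Phi'(z)\quad\text{uniformly in }z.
\]
Theorem \ref{th2} concerns the worst case over $\mathcal M$; the sequence that attains the bound depends on $n$.
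\end{remark}

\section{Confidence limits}

Let $\hat f$ be $\hat f_{NW}(y|x)$ or $\hat f_{LL}(y|x)$, and let $\hat f_X=(nh)^{-1}\sum_iK(U_i)$. Plug-in intervals of the kind proposed in Remark 3.4 of Xiong and Ou (2019) are based on
\[
W_n^*=\sqrt N\,(\hat f-f(y|x))\Big(\frac{\hat H(y)\hat f_X}{\hat f\,\triangle_{02}\nabla_{02}}\Big)^{1/2}.
\]
Put $n_*=Nf_{(X,Y)}(x,y)H(y)$, $\hat n_*=N\hat f\hat f_X\hat H(y)$ and
\[
\Pi(z)=\frac{(\triangle_{02}\nabla_{02})^{1/2}}2z^2+\frac{\triangle_{03}\nabla_{03}}{6(\triangle_{02}\nabla_{02})^{3/2}}(1-z^2).
\]

\begin{theorem}\label{th3}
Let $\alpha(k)=O(k^{-\lambda})$ with $\lambda\ge4$, let $y<\tau_Q$, and assume (A1)--(A6). Suppose that $H$ is Lipschitz near $y$ and $N(h^2+b^2)\to0$. Then
\[
\sup_z\big|P(W_n^*\le z)-\Phi(z)-n_*^{-1/2}\Pi(z)\Phi'(z)\big|=o(N^{-1/2}),
\]
and for each fixed $z$,
\[
P\big(W_n^*\le z-\hat n_*^{-1/2}\Pi(z)\big)=\Phi(z)+o(N^{-1/2}).
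\]
\end{theorem}

The bandwidth condition makes the bias negligible to second order. The correction requires no estimate of the dependence. For two Epanechnikov kernels, $\Pi(z)=\frac3{10}z^2+\frac{45}{392}(1-z^2)$. The leading coverage error of an uncorrected one-sided $95\%$ limit then has size about $0.064\,n_*^{-1/2}$.

\section{Proofs of the main results}

We write $A\lesssim B$ for $A=O(B)$, and $c$ denotes a positive constant that may change. All bounds are uniform over $\mathcal M$, so the sequence may change with $n$. For $0<u\le1$ put $m_u=u^{-2/\lambda}$ and $d_k=\min\{u^2,k^{-\lambda}\}$. Since $\lambda>2$,
\begin{equation}\label{sums}
um_u\le1,\qquad \sum_{k\ge1}d_k\lesssim u^2m_u,\qquad \sum_{k\ge1}kd_k\lesssim u^2m_u^2.
\end{equation}
Write $m=m_v$. By (A5),
\begin{equation}\label{orders}
h+b\lesssim N^{-1/4},\qquad v\lesssim N^{-1/2},\qquad \rho_n=vm\min\{1,mN^{-1/2}\}\le vm\lesssim N^{-c}.
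\end{equation}

Call a real sequence $\xi_i=g_n(X_i,T_i,\delta_i)$ \emph{$u$-sparse} if
\[
E\xi_1=0,\qquad|\xi_1|\lesssim1,\qquad E|\xi_1|\lesssim u,\qquad \sup_{k\ge1}E|\xi_1\xi_{1+k}|\lesssim u^2.
\]
Centering preserves the last three bounds. For such a sequence put $Z_j=\xi_1+\dots+\xi_j$, $Z_0=0$, $B_n^2=\Var Z_n$, and
\[
\varphi_j(s)=Ee^{\ii sZ_j},\qquad \psi(s)=Ee^{\ii s\xi_1}-1-s^2\sum_{k\ge1}E\xi_1\xi_{1+k}.
\]
The series converges, since $|E\xi_1\xi_{1+k}|\lesssim d_k$ by sparsity and Lemma \ref{cov} below. The first three lemmas concern general sparse sequences.

\begin{lemma}\label{rec}
Let $\{\xi_i\}$ be $u$-sparse and fix $A>0$. For $|s|\le A$ and $\ell\ge1$,
\[
|\varphi_\ell(s)-(1+\psi(s))^\ell|\lesssim s^2\sum_{j=1}^\ell|1+\psi(s)|^{\ell-j}\Big(u^2m_u\min\{1,|s|m_u\}+\sum_{k\ge j}d_k\Big).
\]
\end{lemma}

\begin{lemma}\label{tail}
Let $\{\xi_i\}$ be $u$-sparse and fix an integer $r\ge1$. For $z\ge\sqrt{nu}\ge1$,
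\[
P(|Z_n|>z)\lesssim\Big(\frac{nu}{z^2}\Big)^r+\frac{nu}{z^2}\,um_u\min\Big\{1,\frac{m_u}z\Big\}.
\]
\end{lemma}

\begin{lemma}\label{edge}
Assume (A5). Let $\{\xi_i\}$ be $v$-sparse, with $E\xi_1^2/v\to\sigma_0^2>0$ and $E\xi_1^3/v\to\kappa\sigma_0^3$. Then $B_n^2/N=E\xi_1^2/v+O(vm)$, and uniformly for bounded $t$,
\begin{equation}\label{power}
(1+\psi(t/B_n))^n=e^{-t^2/2}\Big(1+\frac{\kappa(\ii t)^3}{6\sqrt N}\Big)+o(N^{-1/2}).
\end{equation}
Moreover, $\sup_z|P(Z_n/B_n\le z)-G_n(z)|=O(\rho_n+N^{-1/2})$. This bound improves to $O(\rho_n)+o(N^{-1/2})$ if, for all $0<s_0<A$, there is $c>0$ such that for large $n$
\begin{equation}\label{nd}
\inf_{s_0\le|s|\le A}v^{-1}E(1-\cos s\xi_1)\ge N^c(vm+N^{-1}).
\end{equation}
\end{lemma}

\begin{lemma}\label{lin}
Under the assumptions for \eqref{BE}, let $\xi_i$ be given by \eqref{xi} and put $\varepsilon=1/(12\lambda)$. There are events $\Omega_n$ with $P(\Omega_n^c)=o(\rho_n+N^{-1/2})$ on which
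\[
|\mathbf a^\top(\hat\beta-\beta_n)-Z_n/N|\lesssim N^{-1-\varepsilon/2},\qquad
|\hat H(y)-H(y)|+\|\mathbf S_n-\bar{\mathbf S}_n\|\lesssim N^{-1/2-\varepsilon}.
\]
\end{lemma}

\begin{remark}
The telescoping in Lemma \ref{rec} is in the tradition of Tikhomirov (1980), Heinrich (1982) and Rio (1995). The linear term $\zeta_i$ of the Kaplan--Meier estimator is classical; see Lo and Singh (1986), and Cai (1998) for mixing data. The use of dyadic partitions and random signs in Lemma \ref{lin} follows the treatment of empirical distribution functions in Rio (2017). We give full proofs because we need explicit exceptional probabilities for every $\lambda>2$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{th1}]
Let $\xi_i$ be given by \eqref{xi}. It is centered, because $E(\delta|X,Y)=H(Y)$, $\bar{\mathbf S}_n\beta_n=\bar{\mathbf t}_n$ and $E\zeta_i(t)=0$. Since $y<\tau_Q$,
\[
|\xi_i|\lesssim\I_{\{|X_i-x|\le h,\,|Y_i-y|\le b\}}+b\,\I_{\{|X_i-x|\le h\}}+v.
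\]
Each term on the right has expectation $O(v)$. By (A4), a product of two such terms at different times has expectation $O(v^2)$. Thus $\{\xi_i\}$ is $v$-sparse.

Put $g(u,w)=\cK(u)\Lambda(w)/(f_X(x)H(y))$ and $\xi'=\delta_1g(U_1,V_1)$. Uniformly, $\cK_n=\cK/f_X(x)+O(h)$. Together with the continuity of $H$, this gives
\[
E(\xi_1-\xi')^2=o(v)+O(hb^2+v^2)=o(v).
\]
For continuous $F$ with $F(0)=0$,
\begin{equation}\label{levy}
v^{-1}EF(\xi')=\iint F(g(u,w))H(y+bw)f_{(X,Y)}(x+hu,y+bw)\,du\,dw.
\end{equation}
Take $F(t)=t^2$ and $F(t)=t^3$, and use the Cauchy--Schwarz inequality to pass from $\xi'$ to $\xi_1$. This verifies the moment assumptions of Lemma \ref{edge}, with $\sigma_0^2=\sigma^2(y|x)\int\cK^2$ and the stated $\kappa$. In particular, $\sigma_n^2=B_n^2/N\to\sigma_0^2$.

We next deduce \eqref{nd} from (A6). If $K$ or $\Lambda$ is continuous, then $\iint(1-\cos sg)>0$ for every $s\ne0$. Indeed, a nonzero continuous function of compact support takes values outside any given lattice on a nonempty open set. The integral is continuous in $s$, so it is bounded away from zero on $s_0\le|s|\le A$. Also,
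\[
|E\cos s\xi_1-E\cos s\xi'|\le s^2E\big[|\xi_1-\xi'|(|\xi_1|+|\xi'|)\big]=o(v).
\]
By \eqref{levy}, the left-hand side of \eqref{nd} is bounded away from zero, and \eqref{nd} follows from \eqref{orders}.

Under the second alternative of (A6), choose $c>0$ such that $\{|\cK|\ge c\}$ has positive measure. The event $\{|\cK(U_1)|\ge c,\ \delta_1\Lambda(V_1)=0\}$ has probability of order $h$. On it,
\[
\xi_1=-b\{\cK(U_1)f(y|x)/f_X(x)+o(1)\}.
\]
Hence $E(1-\cos s\xi_1)\gtrsim hb^2=vb$ for $s_0\le|s|\le A$, which again gives \eqref{nd}.

Finally, $G_n'$ is uniformly bounded. Lemma \ref{lin} therefore implies
\begin{equation}\label{transfer}
\sup_z|P(W_n\le z)-G_n(z)|=\sup_z|P(Z_n/B_n\le z)-G_n(z)|+o(\rho_n+N^{-1/2}).
\end{equation}
Both assertions now follow from Lemma \ref{edge}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
We construct a sequence that occasionally stays in the window for about $m$ steps. Let $\pi=v^2$ and $\theta=1-1/m$. Let $\{J_i\}$ be the stationary Markov chain on $\{0,1\}$ that keeps its state with probability $\theta$ and otherwise draws a new Bernoulli$(\pi)$ state. Let $D=[x-h,x+h]\times[y-b,y+b]$ and
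\[
g=\frac1{1-\pi}\Big(\frac{\I_D}{P((X,Y)\in D)}-1\Big).
\]
Given the chain, draw the pairs $(X_i,Y_i)$ independently, with densities $1+(J_i-\pi)g$ relative to the law of $(X,Y)$. These are probability densities for large $n$, because $P((X,Y)\in D)\asymp v$. Let the $C_i$ be independent copies of $C$, independent of everything else.

The marginal law is the prescribed one. Relative to the product law, two pairs at lag $k$ have density $1+\pi(1-\pi)\theta^k\,g\otimes g$. This is bounded since $|g|\lesssim1/v$, so (A4) holds. By the Markov property,
\[
\alpha(k)\le\pi(1-\pi)\theta^k\le m^{-\lambda}e^{-k/m}\lesssim k^{-\lambda}.
\]
Thus the sequence belongs to $\mathcal M$ if $C_0$ is large.

Take $s=t/B_n$ with $1\le t\le2$, so that $s\asymp N^{-1/2}$. Put
\[
\chi=Ee^{\ii s\xi_1},\qquad \eta=E[g(X_1,Y_1)e^{\ii s\xi_1}],\qquad \mu=E[g(X_1,Y_1)\xi_1].
\]
Then $\mu\to1/(4f_X(x))>0$ and $\eta=\ii s\mu+O(s^2)$. Given the chain, $\xi_i$ has characteristic function $\chi+(J_i-\pi)\eta$. The number $\tilde\chi=\chi+(1-2\pi)\eta$ is a convex combination of its two values. So $|\tilde\chi|\le1$, and $\tilde\chi=1+\ii s\mu+O(s^2)$ because $\pi\lesssim s$.

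Let $\omega_j=E[e^{\ii sZ_j}(J_j-\pi)]$, with $\omega_0=0$. We have $E(J_j-\pi|J_{j-1})=\theta(J_{j-1}-\pi)$ and $(J_j-\pi)^2=\pi(1-\pi)+(1-2\pi)(J_j-\pi)$. Hence
\[
\varphi_j=\chi\varphi_{j-1}+\theta\eta\,\omega_{j-1},\qquad
\omega_j=\pi(1-\pi)\eta\,\varphi_{j-1}+\theta\tilde\chi\,\omega_{j-1}.
\]
The second relation gives $\omega_{j-1}=\pi(1-\pi)\eta\sum_{l=0}^{j-2}(\theta\tilde\chi)^l\varphi_{j-2-l}$. Since $|\varphi_{j-2-l}-\varphi_{j-1}|\lesssim(l+1)sv$,
\[
\varphi_j=(1+\psi^*)\varphi_{j-1}+O(s^3v^3m^2+s^2v^2m\theta^{j-1}),\qquad
\psi^*=\chi-1+\frac{\pi(1-\pi)\theta\eta^2}{1-\theta\tilde\chi}.
\]
Here $n\psi^*=O(1)$, and the errors sum over $j\le n$ to $O((vm)^2N^{-1/2})$. Therefore $\varphi_n=(1+\psi^*)^n+o(N^{-1/2})$.

On the other hand, $E\xi_1\xi_{1+k}=\mu^2\pi(1-\pi)\theta^k$, so $\psi(s)=\chi-1-s^2\mu^2\pi(1-\pi)(m-1)$. Put $w=\mu s(m-1)>0$. Then
\[
\frac{\theta}{1-\theta\tilde\chi}=\frac{m-1}{1+(m-1)(1-\tilde\chi)}=\frac{(m-1)(1+O(s))}{1-\ii w}.
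\]
It follows that $n(\psi^*-\psi(s))=R_n(t)+O(vmN^{-1/2})$, where
\[
R_n(t)=ns^2\mu^2\pi(1-\pi)(m-1)\frac{w^2-\ii w}{1+w^2}.
\]
We have $|R_n(t)|\lesssim\rho_n$. Also $\operatorname{Re}R_n(t)-\operatorname{Im}R_n(t)\gtrsim\rho_n$, since $(w^2+w)/(1+w^2)\ge\min\{1,w\}$. By \eqref{power}, uniformly for $1\le t\le2$,
\[
\varphi_n(t/B_n)-\int e^{\ii tz}dG_n(z)=e^{-t^2/2}R_n(t)+o(\rho_n+N^{-1/2}).
\]
Integrate this against a fixed smooth probability density supported in $[1,2]$. The right-hand side then has modulus at least $c\rho_n-o(N^{-1/2})$. The Fourier transform of that density has an integrable derivative. Integration by parts therefore bounds the left-hand side by a constant times $\sup_z|P(Z_n/B_n\le z)-G_n(z)|$. Now \eqref{transfer} gives the lower bound.

For the last assertion, note that $\sqrt N\rho_n=\min\{(nv^{3-4/\lambda})^{1/2},v^{1-4/\lambda}\}$. The second entry tends to zero if $\lambda>4$, and is at least one for large $n$ otherwise.
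\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
The assumptions give $h+b=o(N^{-1/2})$ and $\rho_n\le vm\le v^{1/2}=o(N^{-1/2})$. By \eqref{bias1} and \eqref{bias2}, $\sqrt N$ times the bias is $o(N^{-1/2})$.

Since $H$ is Lipschitz, $\xi_1-\xi'=O(h+b)$ on the event $\{|X_1-x|\le h,|Y_1-y|\le b\}$. The complement of this event contributes $O(hb^2+v^2)$ to $E\xi_1^2$. Thus \eqref{levy} and Lemma \ref{edge} give
\[
\sigma_n^2=\sigma^2(y|x)\triangle_{02}+O(h+b+vm).
\]
As $(1+|z|)G_n'(z)$ is bounded, Theorem \ref{th1} shows that $W=\sqrt N(\hat f-f(y|x))/(\sigma(y|x)\triangle_{02}^{1/2})$ has distribution function $G_n+o(N^{-1/2})$, uniformly. In particular, the event $\Omega_n\cap\{|W|\le\log N\}$ has probability $1-o(N^{-1/2})$.

Put $e_n=(\triangle_{02}\nabla_{02}/n_*)^{1/2}$, so that $\hat f/f(y|x)=1+e_nW$. On the event just described, Lemma \ref{lin} and $E\hat f_X=f_X(x)+O(h^2)$ give
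\[
W_n^*=W(1+e_nW)^{-1/2}\big(1+O(N^{-1/2-\varepsilon})\big)=W-\tfrac12e_nW^2+O(N^{-1/2-\varepsilon/2}).
\]
The map $w\mapsto w-e_nw^2/2$ is increasing on $|w|\le\log N$. Hence, uniformly for $|z|\le\frac12\log N$,
\[
P(W_n^*\le z)=G_n(z+\tfrac12e_nz^2)+o(N^{-1/2})=\Phi(z)+n_*^{-1/2}\Pi(z)\Phi'(z)+o(N^{-1/2}).
\]
Monotonicity extends this to all $z$. On the same event $\hat n_*^{-1/2}=n_*^{-1/2}+O(N^{-1}\log N)$, which gives the second assertion.
\end{proof}

\section{Proofs of lemmas}

For complex variables we write $\Cov(R,R')=ERR'-ER\,ER'$. We use two classical inequalities.

\begin{lemma}[Volkonskii and Rozanov (1959)]\label{cov}
Let $R_1,\dots,R_M$ be complex variables of modulus at most one, measurable with respect to the observations in successive time intervals at distance at least $k$ from each other. Then $|E\prod_lR_l-\prod_lER_l|\le16(M-1)\alpha(k)$.
\end{lemma}

\begin{lemma}[Esseen; see Feller (1971), Section XVI.3]\label{esseen}
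Let $F$ be a distribution function with mean zero and characteristic function $\varphi$. Let $G(z)=\Phi(z)+a(1-z^2)\Phi'(z)$ with $|a|\le1$. Then, for every $t_0>0$,
\[
\sup_z|F(z)-G(z)|\lesssim\int_{-t_0}^{t_0}\big|\varphi(t)-e^{-t^2/2}(1+a(\ii t)^3)\big|\frac{dt}{|t|}+\frac1{t_0}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{rec}]
Put $e_j=e^{\ii sZ_j}$, $D_j=e^{\ii s\xi_j}-1$ and $\bar D_j=D_j-ED_j$. Then $|D_j|\le|s\xi_j|$ and $e_j=1+\sum_{l=1}^je_{l-1}D_l$. Hence
\[
\varphi_j=(1+ED_1)\varphi_{j-1}+\sum_{k=1}^{j-1}A_{jk},\qquad A_{jk}=E[e_{j-k-1}D_{j-k}\bar D_j].
\]
By sparsity and Lemma \ref{cov}, both $A_{jk}$ and $s^2E\xi_1\xi_{1+k}$ are $O(s^2d_k)$. Thus the sum
\begin{equation}\label{onestep}
\sum_{k=1}^{j-1}\big|A_{jk}+s^2\varphi_{j-1}E\xi_1\xi_{1+k}\big|
\end{equation}
is $O(s^2u^2m_u)$.

For a second bound, telescope once more:
\[
A_{jk}=\varphi_{j-k-1}\Cov(D_1,D_{1+k})+\sum_{l=1}^{j-k-1}\Cov\big(e_{j-k-l-1}D_{j-k-l},\,D_{j-k}\bar D_j\big).
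\]
Each covariance in the last sum has three bounds. It is $O(|s|^3u^2)$, because $E|D_{j-k}\bar D_j|\lesssim s^2u^2$. It is $O(|s|^3\alpha(l))$ by Lemma \ref{cov}. It is also $O(|s|^3\alpha(k))$, by separating the centered factor $\bar D_j$ in both terms of the covariance. So it is $O(|s|^3d_{\max\{k,l\}})$.

Next, $|\varphi_{j-k-1}-\varphi_{j-1}|\lesssim k|s|$. Since $|D_j-\ii s\xi_j|\lesssim s^2|\xi_j|$, we also have
\[
\Cov(D_1,D_{1+k})=-s^2E\xi_1\xi_{1+k}+O(|s|^3d_k).
\]
Therefore \eqref{onestep} is $O(|s|^3\sum_kkd_k)=O(|s|^3u^2m_u^2)$. Taking the smaller of the two bounds, and adding the terms $k\ge j$ of the series in $\psi$, we obtain
\[
|\varphi_j-(1+\psi)\varphi_{j-1}|\lesssim s^2\Big(u^2m_u\min\{1,|s|m_u\}+\sum_{k\ge j}d_k\Big).
\]
Iteration from $\varphi_0=1$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{tail}]
Since $|Z_n|\lesssim n$, we may assume $z\lesssim n$. The function $\psi$ is entire, and $|\psi(s)|\lesssim u|s|^2$ for complex $|s|\le r+1$. Hence the powers $(1+\psi)^j$, $j\le n$, are uniformly bounded on the disc $|s|\le(r+1)(nu)^{-1/2}$. By Cauchy's estimate, the derivative of order $2r$ of $(1+\psi)^n$ is $O((nu)^r)$ on $[-r/z,r/z]$.

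By \eqref{sums}, $\sum_{j\le n}\sum_{k\ge j}d_k\lesssim nu^2m_u\min\{1,m_u/n\}$. On $[-r/z,r/z]$, Lemma \ref{rec} therefore gives
\[
|\varphi_n-(1+\psi)^n|\lesssim R:=nz^{-2}u^2m_u\min\{1,m_u/z\}.
\]
The expression
\[
E(2-2\cos sZ_n)^r=\sum_{l=-r}^r(-1)^l\binom{2r}{r+l}\varphi_n(ls)
\]
is, up to sign, a central difference of order $2r$. For $0\le s\le1/z$ it is thus $O((nus^2)^r+R)$. Finally, $z\int_0^{1/z}(2-2\cos sZ_n)^rds$ is bounded below by a positive constant when $|Z_n|>z$. Taking expectations completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{edge}]
By \eqref{sums}, $B_n^2=nE\xi_1^2+O(nv^2m)$, and more precisely
\[
B_n^2=n\Big(E\xi_1^2+2\sum_{k\ge1}E\xi_1\xi_{1+k}\Big)+O(1).
\]
Put $q=\lceil v^{-1/2}\rceil$. By \eqref{orders},
\begin{equation}\label{gap}
qv\lesssim N^{-1/4},\qquad q/n\lesssim N^{-1},\qquad \alpha(q)\lesssim N^{-\lambda/4}=o(N^{-1/2}/\log N).
\end{equation}
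Let $\kappa_n=n\sqrt N E\xi_1^3/B_n^3$, so that $\kappa_n\to\kappa$. Let $\Gamma(t)=e^{-t^2/2}(1+\kappa_n(\ii t)^3/(6\sqrt N))$, and write $s=t/B_n$ throughout. Taylor's formula gives
\[
n\psi(s)=-\frac{t^2}2+\frac{\kappa_n(\ii t)^3}{6\sqrt N}+O\Big(\frac{t^2+t^4}N\Big).
\]
Consequently
\begin{equation}\label{power2}
(1+\psi(s))^{n'}=\Gamma(t)+O(N^{-1}\log^6N)\qquad(|t|\le\log N,\ n-q-1\le n'\le n),
\end{equation}
which proves \eqref{power}.

Put $\varpi(s)=v^{-1}E(1-\cos s\xi_1)$. Since $|E\sin s\xi_1|\lesssim|s|v$, for bounded $s$ we have
\begin{equation}\label{contract}
|1+\psi(s)|\le1-v\varpi(s)+O(s^2v^2m).
\end{equation}
As $\xi_1$ is bounded, there is $s_0>0$ such that $\varpi(s)\ge cs^2$ for $|s|\le s_0$. On that interval $|1+\psi(s)|\le e^{-cvs^2}$ for large $n$.

We apply Lemma \ref{esseen} with $t_0=AB_n$. In general we take $A=s_0$; under \eqref{nd}, $A>s_0$ is arbitrary and fixed. The range $|t|\le1/N$ contributes $O(1/N)$ to the integral.

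\emph{Low frequencies: $1/N<|t|\le\log N$.} Let $\ell=\lfloor(n-q)/2\rfloor$. Delete the $n-2\ell$ middle terms of $Z_n$ and apply Lemma \ref{cov} to the two remaining blocks. This gives
\[
|\varphi_n(s)-\varphi_\ell(s)^2|\lesssim|s|qv+\alpha(q).
\]
By Lemma \ref{rec} and \eqref{sums},
\[
|\varphi_\ell(s)-(1+\psi(s))^\ell|\lesssim R(t):=\rho_nt^2(1+|t|)+t^2/N.
\]
Hence $|\varphi_\ell^2-(1+\psi)^{2\ell}|\lesssim e^{-ct^2}R(t)+R(t)^2$. By \eqref{orders}, \eqref{gap} and \eqref{power2}, this range contributes
\[
O(\rho_n+\rho_n^2\log^6N)+o(N^{-1/2})=O(\rho_n)+o(N^{-1/2}),
\]
with a constant independent of $A$.

\emph{High frequencies: $\log N<|t|\le AB_n$.} Here $N\varpi(s)\gtrsim\log^2N$ and $s^2vm/\varpi(s)\lesssim N^{-c}$. This follows from the choice of $s_0$ if $|s|\le s_0$, and from \eqref{nd} otherwise. By \eqref{contract}, $|1+\psi(s)|\le1-v\varpi(s)/2$ for large $n$. For a fixed integer $M$ and $n/(2M)\le\ell\le n$, Lemma \ref{rec} now gives
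\begin{equation}\label{weak}
|\varphi_\ell(s)|\lesssim e^{-N\varpi(s)/(4M)}+\frac{s^2vm}{\varpi(s)}+(vm)^2\lesssim N^{-c_1},
\end{equation}
where $c_1>0$ does not depend on $M$. Choose $M$ with $c_1(M-4)\ge1$.

Divide $\{1,\dots,n\}$ into $M$ blocks of length at least $n/(2M)$, separated by $M-1$ gaps of length $q$. Let $Z^{(l)}$ be the sum over block $l$, and let $1+D^{(l)}$ be the exponential of $\ii s$ times the sum over gap $l$. Then $|D^{(l)}|\le2$, $E|D^{(l)}|\lesssim qv$, and
\[
\varphi_n(s)=\sum_{\mathcal J\subset\{1,\dots,M-1\}}E\Big[\prod_{l=1}^Me^{\ii sZ^{(l)}}\prod_{l\in\mathcal J}D^{(l)}\Big].
\]
If $|\mathcal J|\ge3$, take absolute values and keep three of the factors $|D^{(l)}|$. The gaps are more than $q$ apart, so Lemma \ref{cov} bounds the term by $O((qv)^3+\alpha(q))$.

If $|\mathcal J|\le2$, cut the product at every gap not in $\mathcal J$. The resulting factors are bounded and at least $q$ apart. At least $M-4$ of them consist of a single $e^{\ii sZ^{(l)}}$. By Lemma \ref{cov} and \eqref{weak}, the term is $O(N^{-c_1(M-4)}+\alpha(q))$.

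Thus $|\varphi_n(s)|\lesssim N^{-3/4}+N^{-\lambda/4}$ throughout this range. Since $\lambda>2$ and $\Gamma$ is negligible here, the range contributes $o(N^{-1/2})$.

Replacing $\kappa_n$ by $\kappa$ costs $o(N^{-1/2})$. We conclude that
\[
\sup_z|P(Z_n/B_n\le z)-G_n(z)|\le C_1\big(\rho_n+A^{-1}N^{-1/2}\big)+o(N^{-1/2}),
\]
with $C_1$ independent of $A$. This proves the first bound. Under \eqref{nd}, the second follows because $A$ is arbitrary.
\end{proof}

The next lemma is a bilinear form of the Rademacher--Menshov decomposition. Let $\mathcal P_0=\{\mathbb R\},\mathcal P_1,\dots,\mathcal P_L$, $L\ge1$, be partitions, each obtained by splitting every interval of the previous one into two intervals. For a finite signed measure $\mu$, put $\|\mu\|_k=(\sum_{A\in\mathcal P_k}\mu(A)^2)^{1/2}$. Say that $\mu$ has \emph{size} $a$ if $\|\mu\|_k\le a$ for all $k\le L$ and its total variation measure satisfies $\||\mu|\|_L\le a$.

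\begin{lemma}\label{dyadic}
If $\mu$ and $\nu$ have sizes $a$ and $a'$, then for all $t$,
\[
|\mu(-\infty,t]|\le(L+1)a,\qquad\Big|\int_{(-\infty,t]}\mu(-\infty,u]\,\nu(du)\Big|\lesssim L^2aa'.
\]
\end{lemma}

\begin{proof}
A half-line is the disjoint union of at most one interval from each of $\mathcal P_1,\dots,\mathcal P_L$ and a part of one interval of $\mathcal P_L$. This gives the first bound. It follows that the restriction $\nu_t$ of $\nu$ to $(-\infty,t]$ satisfies $\|\nu_t\|_k\le(2L+3)a'$.

Two points $w\le u$ either lie in the same interval of $\mathcal P_L$, or lie in the left and right parts $A^-,A^+$ of exactly one interval $A$ of some $\mathcal P_k$, $k<L$. The modulus of the integral is therefore at most
\[
\sum_{k<L}\sum_{A\in\mathcal P_k}|\mu(A^-)\nu_t(A^+)|+\sum_{A\in\mathcal P_L}|\mu|(A)\,|\nu|(A).
\]
Apply the Cauchy--Schwarz inequality at each level.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lin}]
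Fix $\gamma\in(y,\tau_Q)$ and take $n$ so large that $y+b\le\gamma$. Put
\[
a=N^{-1/2-2\varepsilon},\qquad a'=N^{-1/2+\varepsilon},\qquad L=\lceil2\log_2N\rceil.
\]
Let $Q^*$ be the average of the law of $T$ and the uniform law on $[y-b,y+b]$. It has no atoms, so we can choose the partitions with $Q^*(A)=2^{-k}$ for $A\in\mathcal P_k$. Let $Q_n$ and $Q_{0n}$ be the empirical versions of $Q$ and $Q_0$, and identify distribution functions with measures. Define
\[
\mu_0=Q_n-Q,\qquad d\mu_j=\I_{(-\infty,\gamma]}(1-Q)^{-j}\,d(Q_{0n}-Q_0)\quad(j=1,2),
\]
\[
\nu_n(A)=\frac1N\sum_{i=1}^n\mathbf p(U_i)K(U_i)\Lambda(V_i)\frac{\delta_i}{H(T_i)}\I_{\{T_i\in A\}},\qquad\bar\nu_n=E\nu_n.
\]
Statements about $\nu_n$ are meant componentwise.

\emph{Step 1: the event $\Omega_n$.} We show that, outside an event of probability $o(\rho_n+N^{-1/2})$,
\begin{equation}\label{good}
\begin{gathered}
\mu_0,\mu_1,\mu_2\text{ have size }O(a),\qquad\nu_n-\bar\nu_n\text{ has size }O(a'),\\
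|\nu_n|(\mathbb R)\lesssim1,\qquad\|\mathbf S_n-\bar{\mathbf S}_n\|\lesssim a.
\end{gathered}
\end{equation}
For independent random signs $\epsilon_A$ and real numbers $x_A$, the Paley--Zygmund inequality gives $|\sum\epsilon_Ax_A|\ge\frac12(\sum x_A^2)^{1/2}$ with probability at least $1/6$. Hence every random signed measure $\mu$ satisfies
\[
P(\|\mu\|_k>2t)\le6\max_{\epsilon_A=\pm1}P\Big(\Big|\sum_{A\in\mathcal P_k}\epsilon_A\mu(A)\Big|>t\Big).
\]

For $\mu=\mu_j$, the signed sum is $n^{-1}$ times the sum of a $1$-sparse sequence. Apply Lemma \ref{tail} with $u=1$, $z=na$ and $r$ large. Since $n/z^2=vN^{4\varepsilon}$ and $n/z^3=v^2N^{-1/2+6\varepsilon}$, we get $P(\|\mu_j\|_k>2a)\lesssim N^{-1}$.

For $\mu=\nu_n-\bar\nu_n$, the signed sum is $N^{-1}$ times the sum of a $v$-sparse sequence. Lemma \ref{tail} with $u=v$ and $z=Na'$ gives
\[
P(\|\nu_n-\bar\nu_n\|_k>2a')\lesssim N^{-1}+N^{-2\varepsilon}\rho_n.
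\]

Each of these measures $\mu$ is a centered weighted empirical measure. The same bounds hold for the centered measure $\mu^{\rm abs}$ formed with the absolute values of the weights. The mean measure subtracted in $\mu^{\rm abs}$ is $O(Q^*)$, so $|\mu|(A)\le\mu^{\rm abs}(A)+O(Q^*(A))$. Since $\|Q^*\|_L=2^{-L/2}\le N^{-1}$, this controls $\||\mu|\|_L$. Taking $A=\mathbb R$ controls $|\nu_n|(\mathbb R)$.

Each entry of $nh(\mathbf S_n-\bar{\mathbf S}_n)$ is the sum of an $h$-sparse sequence. Apply Lemma \ref{tail} with $u=h$ and $z=nha$. By \eqref{orders}, $nh/z^2=bN^{4\varepsilon}\lesssim N^{-1/12}$ and $z\ge\sqrt N$ for large $n$. Also $m_h=b^{2/\lambda}m$. So an entry of $\mathbf S_n-\bar{\mathbf S}_n$ exceeds $a$ in modulus with probability
\[
O(N^{-1}+N^{4\varepsilon}b^{2/\lambda}\rho_n)=O(N^{-1}+N^{-2\varepsilon}\rho_n).
\]
A union bound over $O(\log N)$ events proves \eqref{good}. Let $\Omega_n$ be the resulting event. The rest of the proof is deterministic on $\Omega_n$.

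\emph{Step 2: the Kaplan--Meier estimator.} By Lemma \ref{dyadic}, $\sup|Q_n-Q|\lesssim La$. Thus $1-Q_n(\gamma)$ is bounded away from zero. Even with ties, $(n-i+1)/n$ differs from $1-Q_n(T_{(i)})$ by at most $Q_n(\{T_{(i)}\})$, and
\[
\frac1n\le\frac1n\sum_{i=1}^nQ_n(\{T_i\})\le\|Q_n\|_L^2\lesssim a^2.
\]
Taking logarithms in the definition of $\hat H$ gives, uniformly for $t\le\gamma$,
\begin{align*}
-\log\hat H(t)&=\int_{(-\infty,t]}\frac{dQ_{0n}}{1-Q_n}+O(a^2)\\
&=\int_{(-\infty,t]}\Big(\frac1{1-Q}+\frac{Q_n-Q}{(1-Q)^2}\Big)dQ_{0n}+O(L^2a^2).
\end{align*}
In the second term, replacing $Q_{0n}$ by $Q_0$ costs $\int_{(-\infty,t]}\mu_0(-\infty,u]\,\mu_2(du)$. This is $O(L^2a^2)$ by Lemma \ref{dyadic}. Since $-\log H(t)=\int_{-\infty}^tdQ_0/(1-Q)$, we obtain $\log(H/\hat H)(t)=\bar\zeta(t)+O(L^2a^2)$, where
\[
\bar\zeta(t)=\mu_1(-\infty,t]+\int_{-\infty}^t\frac{Q_n-Q}{(1-Q)^2}\,dQ_0=\frac1n\sum_{i=1}^n\zeta_i(t).
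\]
On $(-\infty,\gamma]$, the measure in the last integral has total variation measure $O(La)Q^*$. So $\bar\zeta$ is there the distribution function of a measure of size $O(La)$. In particular,
\begin{equation}\label{km}
\sup_{t\le\gamma}|\bar\zeta(t)|\lesssim L^2a,\qquad\sup_{t\le\gamma}\Big|\frac{H(t)}{\hat H(t)}-1-\bar\zeta(t)\Big|\lesssim L^4a^2.
\end{equation}

\emph{Step 3: the estimator.} We have $\mathbf t_n=\int(H/\hat H)\,d\nu_n$. By Lemma \ref{dyadic},
\[
\int\bar\zeta\,d(\nu_n-\bar\nu_n)=O(L^3aa')=O(L^3N^{-1-\varepsilon}).
\]
Using \eqref{good}, \eqref{km} and $\bar\nu_n(\mathbb R)=\bar{\mathbf t}_n=\bar{\mathbf S}_n\beta_n$, we get $\mathbf t_n-\mathbf S_n\beta_n=\mathbf z_n+O(N^{-1-\varepsilon/2})$, where
\[
\mathbf z_n=(\nu_n-\bar\nu_n)(\mathbb R)-(\mathbf S_n-\bar{\mathbf S}_n)\beta_n+\int\bar\zeta\,d\bar\nu_n=O(a').
\]
As $\bar{\mathbf S}_n\to f_X(x)\mathbf S$, which is invertible, $\mathbf S_n^{-1}=\bar{\mathbf S}_n^{-1}+O(a)$. Therefore
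\[
\hat\beta-\beta_n=\mathbf S_n^{-1}(\mathbf t_n-\mathbf S_n\beta_n)=\bar{\mathbf S}_n^{-1}\mathbf z_n+O(N^{-1-\varepsilon/2}).
\]
By \eqref{xi}, $\mathbf a^\top\bar{\mathbf S}_n^{-1}\mathbf z_n=Z_n/N$. This is the first bound of the lemma. The second follows from \eqref{good} and \eqref{km}.
\end{proof}

\section*{References}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Bosq, D., F. Merlev\`ede, and M. Peligrad. 1999. Asymptotic normality for density kernel estimators in discrete and continuous time. {\it Journal of Multivariate Analysis} 68: 78--95.

Cai, Z. 1998. Asymptotic properties of Kaplan--Meier estimator for censored dependent data. {\it Statistics \& Probability Letters} 37: 381--389.

El Machkouri, M. 2011. Asymptotic normality of the Parzen--Rosenblatt density estimator for strongly mixing random fields. {\it Statistical Inference for Stochastic Processes} 14: 73--84.

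Feller, W. 1971. {\it An introduction to probability theory and its applications}, vol.\ II, 2nd ed. New York: Wiley.

G\"otze, F., and C. Hipp. 1983. Asymptotic expansions for sums of weakly dependent random vectors. {\it Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 64: 211--239.

Hall, P. 1991. Edgeworth expansions for nonparametric density estimators, with applications. {\it Statistics} 22: 215--232.

Heinrich, L. 1982. A method for the derivation of limit theorems for sums of $m$-dependent random variables. {\it Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 60: 501--515.

Kim, C., M. Oh, S.J. Yang, and H. Choi. 2010. A local linear estimation of conditional hazard function in censored data. {\it Journal of the Korean Statistical Society} 39: 347--355.

Kuffner, T.A., S.M.-S. Lee, and G.A. Young. 2019. Block bootstrap optimality for density estimation with dependent data. arXiv:1909.02662.

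Lahiri, S.N. 1996. Asymptotic expansions for sums of random vectors under polynomial mixing rates. {\it Sankhy\=a, Series A} 58: 206--224.

Liang, H.Y., and L. Peng. 2010. Asymptotic normality and Berry--Esseen results for conditional density estimator with censored and dependent data. {\it Journal of Multivariate Analysis} 101: 1043--1054.

Lo, S.H., and K. Singh. 1986. The product-limit estimator and the bootstrap: Some asymptotic representations. {\it Probability Theory and Related Fields} 71: 455--465.

Rio, E. 1995. About the Lindeberg method for strongly mixing sequences. {\it ESAIM: Probability and Statistics} 1: 35--61.

Rio, E. 2017. {\it Asymptotic theory of weakly dependent random processes}. Berlin: Springer.

Spierdijk, L. 2008. Nonparametric conditional hazard rate estimation: A local linear approach. {\it Computational Statistics and Data Analysis} 52: 2419--2434.

Tikhomirov, A.N. 1980. On the convergence rate in the central limit theorem for weakly dependent random variables. {\it Theory of Probability and its Applications} 25: 790--809.

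Volkonskii, V.A., and Y.A. Rozanov. 1959. Some limit theorems for random functions. {\it Theory of Probability and its Applications} 4: 178--197.

Xiong, X., and M. Ou. 2019. Nonparametric estimation of the conditional density function with right-censored and dependent data. arXiv:1907.04956.

\endgroup
\end{document}
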